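# When is the marginal pretty good?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitt, Jiang, Li and Renes showed that, for the Petz and sandwiched Rényi divergences of order $\alpha\in(0,1)$, using the marginal in place of the optimal reference state costs at most a factor $1/\alpha$. We determine how far this extends in finite dimensions. For an additive quantum Rényi divergence of order $\alpha\in(0,1]$ that satisfies data processing, there are only two possibilities. If it is at most the log-Euclidean divergence whenever the second argument has full rank, the factor $1/\alpha$ holds. Otherwise there are pure two-qubit states for which the optimum tends to zero while the value at the marginal tends to infinity. At order one, only the Umegaki relative entropy falls in the first case. The measured Rényi divergence, which is not additive, behaves differently: its best factor is $1/\alpha$ for $\alpha\le1/2$, and is finite but strictly larger for $1/2<\alpha\le1$.

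## 1 Introduction

Bounds of the form

$$
\mathbb D(\rho_{AB}\|\tau_A\otimes\rho_B)\le C\,\inf_{\sigma_B}\mathbb D(\rho_{AB}\|\tau_A\otimes\sigma_B) \tag{1}
$$

remove the optimization from a conditional entropy or a mutual information at a dimension-independent cost. Let $C(\mathbb D)\in[1,\infty]$ be the best constant in (1) over all finite-dimensional states $\rho_{AB}$ and $\tau_A$. Schmitt, Jiang, Li and Renes [1] proved $C(\mathbb D)=1/\alpha$ for the Petz and sandwiched divergences of order $\alpha\in(0,1)$. Earlier comparisons changed the order instead [2]. The value $1/\alpha$ is also the classical one, so one may ask whether it holds for every reasonable quantum Rényi divergence.

Our first result answers this for every additive quantum Rényi divergence of order $\alpha\in(0,1]$ that satisfies data processing. No continuity or direct-sum rule is assumed. With $D^\flat_\alpha$ the log-Euclidean divergence,

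$$
C(\mathbb D)=\begin{cases}1/\alpha&\text{if }\ \mathbb D(\rho\|\sigma)\le D^\flat_\alpha(\rho\|\sigma)\ \text{ for all }\rho\text{ and all full-rank }\sigma,\\ \infty&\text{otherwise.}\end{cases} \tag{2}
$$

In the second case we construct states for which the infimum in (1) tends to zero and the left-hand side diverges. An additive correction or a nonlinear bound therefore cannot repair (1).

The proof starts from the values of $\mathbb D$ when the first argument is pure. If these ever exceed the Umegaki relative entropy, then $\mathbb D$ is sensitive to exponentially rare events, and this produces the counterexample. If they do not, a pure ancilla and a symmetrization show that $\mathbb D(\rho\|\sigma e^{tL})$ is concave in $t$ whenever $L$ commutes with $\sigma$. Both the factor $1/\alpha$ and the comparison with $D^\flat_\alpha$ follow from this concavity.

Our second result concerns the measured Rényi divergence $D^{\mathrm M}_\alpha$, the smallest extension that satisfies data processing. We prove

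$$
C(D^{\mathrm M}_\alpha)=\frac1\alpha\quad\text{for }0<\alpha\le\tfrac12,\qquad\qquad \frac1\alpha<C(D^{\mathrm M}_\alpha)<\infty\quad\text{for }\tfrac12<\alpha\le1. \tag{3}
$$

So additivity is needed in (2). The lower bound uses one uniform bit and one qubit. We do not determine the exact constant for $\alpha>1/2$.

At order one, (2) characterizes the Umegaki relative entropy. Other characterizations use asymptotic continuity [3, 4], superadditivity with continuity [5], or binary testing [6]. Classically, exact optimality of the mean characterizes Bregman losses under smoothness assumptions [7], whereas here optimality within any factor suffices. Further quantum Rényi divergences and their additivity are studied in [8, 9], and the structure of the additive ones is the subject of the recent preprint [10]. Our proofs use no classification theorem. We have not checked whether [10] gives another route to the auxiliary Lemmas 3.5 and 3.7.

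## 2 Preliminaries

All systems are finite-dimensional and logarithms are natural. A unit vector $\psi$ also denotes the corresponding pure state. We write

$$
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}[\rho^\alpha\sigma^{1-\alpha}],\qquad D_1(\rho\|\sigma)=D(\rho\|\sigma)=\operatorname{tr}[\rho(\log\rho-\log\sigma)],
$$

with the usual support conventions. An *additive Rényi divergence of order* $\alpha\in(0,1]$ is a function $\mathbb D$ from pairs of states to $[0,\infty]$ with three properties:

- $\mathbb D(\mathcal N(\rho)\|\mathcal N(\sigma))\le\mathbb D(\rho\|\sigma)$ for every channel $\mathcal N$.
- $\mathbb D(\rho\otimes\rho'\|\sigma\otimes\sigma')=\mathbb D(\rho\|\sigma)+\mathbb D(\rho'\|\sigma')$.
- $\mathbb D(\rho\|\sigma)=D_\alpha(\rho\|\sigma)$ whenever $\rho$ and $\sigma$ commute.

The first property implies invariance under isometries. We allow any nonzero positive semidefinite second argument by setting $\mathbb D(\rho\|\lambda\sigma)=\mathbb D(\rho\|\sigma)-\log\lambda$. All three properties are preserved.

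One example is the log-Euclidean divergence [11], given by $D^\flat_1=D$ and

$$
D^\flat_\alpha(\rho\|\sigma)=\min_{\omega}\Big\{D(\omega\|\sigma)+\frac\alpha{1-\alpha}D(\omega\|\rho)\Big\}\qquad(\alpha<1), \tag{4}
$$

where $\omega$ ranges over states. For full-rank arguments it equals $\frac1{\alpha-1}\log\operatorname{tr}\exp(\alpha\log\rho+(1-\alpha)\log\sigma)$.

Part (i) of the next lemma is the triangle inequality of Gour and Tomamichel [4].

**Lemma 2.1.** *Let $\mathbb D$ be an additive Rényi divergence of order $\alpha$.*

*(i) If $\sigma\le\lambda\sigma'$, then $\mathbb D(\rho\|\sigma')\le\mathbb D(\rho\|\sigma)+\log\lambda$.*

*(ii) If $\alpha<1$ and the states $\omega,\rho$ satisfy $\omega\le\lambda\rho$, then $\mathbb D(\rho\|\sigma)\le\mathbb D(\omega\|\sigma)+\frac\alpha{1-\alpha}\log\lambda$.*

*Proof.* We may assume that all operators are states and that $\lambda>1$. Consider the flag states $\pi_0=\operatorname{diag}(1,0)$ and $\pi_1=\operatorname{diag}(1/\lambda,1-1/\lambda)$.

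For (i), start from $(\rho\otimes\pi_0,\sigma\otimes\pi_1)$. Measure and discard the flag, and on the second outcome replace the system by $(\lambda\sigma'-\sigma)/(\lambda-1)$. The result is $(\rho,\sigma')$, and $D_\alpha(\pi_0\|\pi_1)=\log\lambda$.

For (ii), start from $(\omega\otimes\pi_1,\sigma\otimes\pi_0)$ and use the replacement $(\lambda\rho-\omega)/(\lambda-1)$. The result is $(\rho,\sigma)$, and $D_\alpha(\pi_1\|\pi_0)=\frac\alpha{1-\alpha}\log\lambda$. ∎

The measured divergence $D^{\mathrm M}_\alpha$ is the supremum, over all measurements, of $D_\alpha$ between the two outcome distributions. For $\alpha<1$ write $Q^{\mathrm M}_\alpha=\exp((\alpha-1)D^{\mathrm M}_\alpha)$. We use the variational formulas of Berta, Fawzi and Tomamichel [12]. For $\alpha<1/2$ and $a=\alpha/(1-\alpha)$,

$$
Q^{\mathrm M}_\alpha(\rho\|\sigma)=\inf_{\omega>0}\big\{\alpha\operatorname{tr}[\rho\omega]+(1-\alpha)\operatorname{tr}[\sigma\omega^{-a}]\big\}=\inf_{\omega>0}\operatorname{tr}[\rho\omega]^\alpha\operatorname{tr}[\sigma\omega^{-a}]^{1-\alpha}, \tag{5}
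$$

and at order one

$$
D^{\mathrm M}_1(\rho\|\sigma)=\sup_{\omega>0}\big\{\operatorname{tr}[\rho\log\omega]+1-\operatorname{tr}[\sigma\omega]\big\}. \tag{6}
$$

At order $1/2$ the measured and sandwiched divergences coincide [12], so [1] gives $C(D^{\mathrm M}_{1/2})=2$.

## 3 Additive Rényi bound

Throughout this section, $\mathbb D$ is an additive Rényi divergence of order $\alpha\in(0,1]$. We attach a number $\kappa\in[0,1]$ to $\mathbb D$ and treat the cases $\kappa>0$ and $\kappa=0$ in turn.

### 3.1 Pure states and the counterexample

Random variables in this subsection take finitely many real values. Define

$$
K_a(\xi)=\frac1a\log\mathbb E\,e^{a\xi}\quad(a>0),\qquad K_0(\xi)=\mathbb E\,\xi.
$$

This is continuous and nondecreasing in $a\ge0$. Write $\xi\preceq\xi'$ if $\Pr[\xi>x]\le\Pr[\xi'>x]$ for all $x$.

**Lemma 3.1.** *Let $\xi$ be the outcome of measuring a Hermitian operator $H$ in a pure state $\psi$. Then $\Phi(\xi):=\mathbb D(\psi\|e^{-H})$ depends only on the distribution of $\xi$. The function $\Phi$ is additive over independent sums and monotone under $\preceq$. It satisfies $\Phi(c)=c$ for constants, and $\Phi\le K_1$.*

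*Proof.* Let $\Pi_i$ be the spectral projectors of $H$, and let $\mathcal K$ be the span of the vectors $\Pi_i\psi$. Then $e^{-H}=\sigma_0\oplus\sigma_1$ on $\mathcal K\oplus\mathcal K^\perp$, and Lemma 2.1(i) gives $\mathbb D(\psi\|e^{-H})\le\mathbb D(\psi\|\sigma_0)$.

For the converse, test whether the system lies in $\mathcal K$, record the answer, and prepare $\sigma_0/\operatorname{tr}\sigma_0$ if it does not. This produces the pair

$$
\big(\psi\otimes\operatorname{diag}(1,0),\ \ \sigma_0\otimes\operatorname{diag}(1,\operatorname{tr}\sigma_1/\operatorname{tr}\sigma_0)\big),
$$

whose divergence is $\mathbb D(\psi\|\sigma_0)$. Hence $\mathbb D(\psi\|e^{-H})=\mathbb D(\psi\|\sigma_0)$. The distribution of $\xi$ determines $(\psi,\sigma_0)$ up to a unitary, so $\Phi$ is well defined.

Additivity and $\Phi(c)=c$ are immediate. If $\xi\preceq\xi'$, realize both on one finite probability space with $\xi\le\xi'$ pointwise. Take the square roots of the probabilities as the amplitudes of $\psi$, and apply Lemma 2.1(i) to the diagonal operators $e^{-\xi'}\le e^{-\xi}$. Finally, $|\psi\rangle\langle\psi|\le\langle\psi|e^H|\psi\rangle\,e^{-H}$, so the same lemma gives $\Phi\le K_1$. ∎

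Define

$$
\kappa=\inf\{a>0:\ \Phi(\xi)\le K_a(\xi)\text{ for all }\xi\}\in[0,1].
$$

By continuity in $a$, we have $\Phi\le K_\kappa$. The definition is suggested by the theorem of Mu, Pomatto, Strack and Tamuz [13] that monotone additive statistics are mixtures of normalized cumulant generating functions. We need only the following elementary statement.

**Lemma 3.2.** *For $\ell>0$ and $t\ge1$, let $\beta_{\ell,t}$ equal $\ell t$ with probability $e^{-t}$ and $0$ otherwise. If $M=\sup_{t\ge1}\Phi(\beta_{\ell,t})$ is finite, then $\kappa\le1/\ell$.*

*Proof.* Fix $a>1/\ell$ and put $r=a\ell>1$. For independent copies $\xi_1,\dots,\xi_N$ of any $\xi$, let

$$
\zeta=\xi_1+\dots+\xi_N-NK_a(\xi).
$$

Then $\mathbb Ee^{a\zeta}=1$, so $\Pr[\zeta>x]\le e^{-ax}$. Since $\xi$ is bounded, there is a positive integer $J=O(\log N)$ with $\zeta\le r^J/a$. With independent summands, set

$$
\zeta'=\frac1a+\sum_{j=0}^{J-1}\beta_{\ell,r^j}.
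$$

The $j$-th summand equals $r^{j+1}/a$ with probability $e^{-r^j}$. For $r^j/a\le x<r^{j+1}/a$ with $0\le j<J$, we therefore have

$$
\Pr[\zeta>x]\le e^{-r^j}\le\Pr[\zeta'>x].
$$

For $x<1/a$ the right-hand probability is one, and for $x\ge r^J/a$ the left-hand probability is zero. Thus $\zeta\preceq\zeta'$, and

$$
N\big(\Phi(\xi)-K_a(\xi)\big)=\Phi(\zeta)\le\frac1a+JM=O(\log N).
$$

Letting $N\to\infty$ gives $\Phi\le K_a$ for every $a>1/\ell$. ∎

**Lemma 3.3.** *If $\kappa>0$, there is a sequence of states $\rho_{AB}$ and full-rank states $\tau_A$ along which*

$$
\inf_{\sigma_B}\mathbb D(\rho_{AB}\|\tau_A\otimes\sigma_B)\to0,\qquad \mathbb D(\rho_{AB}\|\tau_A\otimes\rho_B)\to\infty. \tag{7}
$$

*The states $\rho_{AB}$ can be taken to be pure two-qubit states. Alternatively, they can be classical–quantum states of growing dimension with $\tau_A=\rho_A$ uniform.*

*Proof.* For $t\ge1$, set

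$$
\ell=\frac1\kappa+\frac12,\qquad p=e^{-t},\qquad d=\big\lceil e^{(\ell-1)t}\big\rceil .
$$

Since $\ell\ge3/2$, we have $2\le d\le2e^{(\ell-1)t}$, and $d\to\infty$ as $t\to\infty$. Take

$$
\psi_{AB}=\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle,\qquad \tau_A=\operatorname{diag}(1-1/d,\,1/d),\qquad \sigma^{(s)}_B=\operatorname{diag}(1-s,\,s).
$$

Then $\mathbb D(\psi_{AB}\|\tau_A\otimes\sigma_B^{(s)})=\Phi(\xi_s)$, where

$$
\xi_s=\begin{cases}\log(d/s)&\text{with probability }p,\\ -\log[(1-s)(1-1/d)]&\text{with probability }1-p.\end{cases} \tag{8}
$$

For $s=e^{-t/4}$ we have $p(d/s)^\kappa\le2e^{-\kappa t/4}$, and the second value in (8) tends to zero. Hence $\Phi(\xi_s)\le K_\kappa(\xi_s)\to0$ as $t\to\infty$.

The marginal corresponds to $s=p$, and $\beta_{\ell,t}\preceq\xi_p$. Since $1/\ell<\kappa$, Lemma 3.2 shows that $\Phi(\beta_{\ell,t})$ is unbounded. It is at most $\ell t$, so it diverges along some sequence $t\to\infty$. This proves (7).

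For the second version, let $A$ hold a uniform label $(\pm,j)$ with $1\le j\le d$. Given this label, prepare $B=\mathbb C^{d+1}$ in the state $\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|j\rangle$. Put $\sigma_B^{(s)}=\operatorname{diag}(1-s,s/d,\dots,s/d)$, so that again $\rho_B=\sigma_B^{(p)}$.

A signed permutation of $B$, controlled by the label, maps all conditional states to the same vector and fixes $\sigma_B^{(s)}$. By additivity we can then drop $A$. The divergence is $\Phi(\xi_s)$ with the factor $1-1/d$ omitted from (8), and both estimates still apply. ∎

### 3.2 Concavity and the marginal bound

The condition $\kappa=0$ says that

$$
\mathbb D(\psi\|e^{-H})\le\langle\psi|H|\psi\rangle\qquad\text{for all pure }\psi\text{ and Hermitian }H. \tag{9}
$$

The next lemma transfers this to mixed states with a symmetry. Lemma 2.1(i) bounds the cost of a perturbation $e^Y$ by the largest entry of $|Y|$. A pure ancilla lets us pay only for a root mean square.

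**Lemma 3.4.** *Assume $\kappa=0$. Let a finite group $\Gamma$ of order $M$ permute an orthonormal basis, $V_g|z\rangle=|gz\rangle$. Let $\rho$ and $\sigma=\sum_z\sigma_z|z\rangle\langle z|$ commute with every $V_g$. Let $Y=\sum_zy(z)|z\rangle\langle z|$ be Hermitian and $s\ge0$, with*

$$
\frac1M\sum_{g\in\Gamma}y(gz)^2\le s^2\qquad\text{for every }z.
$$

*Then $\mathbb D(\rho\|\sigma e^Y)\le\mathbb D(\rho\|\sigma)+2s+\log M$.*

*Proof.* For each $z$, list the group elements as $g_{z,1},\dots,g_{z,M}$ so that $|y(g_{z,j}z)|$ is nonincreasing in $j$. Then $j\,y(g_{z,j}z)^2\le Ms^2$, and hence

$$
y(g_{z,j}z)\ge-h_j,\qquad h_j:=s\sqrt{M/j}. \tag{10}
$$

On $\mathbb C^M$, let $H=\operatorname{diag}(h_1,\dots,h_M)$ and let $\phi$ be the uniform superposition. By (9),

$$
\mathbb D(\phi\|e^{-H})\le\frac1M\sum_jh_j\le2s.
$$

Define a channel $\mathcal N$ in two steps. First apply the unitary $|j\rangle|z\rangle\mapsto|g_{z,j}\rangle|z\rangle$. Then measure the first register, apply $V_g$ to the second on outcome $g$, and discard the outcome.

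The unitary maps $\phi\otimes v$ to $M^{-1/2}\sum_g|g\rangle\otimes v$ for every vector $v$. Therefore

$$
\mathcal N(\phi\otimes\rho)=\frac1M\sum_gV_g\rho V_g^\dagger=\rho.
$$

By (10) and $\sigma_{gz}=\sigma_z$,

$$
\mathcal N(e^{-H}\otimes\sigma)=\sum_{z,j}e^{-h_j}\sigma_z\,|g_{z,j}z\rangle\langle g_{z,j}z|\le\sum_{z,g}e^{y(gz)}\sigma_{gz}\,|gz\rangle\langle gz|=M\sigma e^Y.
$$

The claim follows from Lemma 2.1(i), data processing and additivity. ∎

**Lemma 3.5.** *Assume $\kappa=0$, and let $L$ be Hermitian and commute with $\sigma\ge0$. Then $F(t)=\mathbb D(\rho\|\sigma e^{tL})$ is either identically $+\infty$, or finite and concave on $\mathbb R$.*

*Proof.* Lemma 2.1(i) gives $F(t)\le F(t')+|t-t'|\,\|L\|_\infty$. So we may assume that $F$ is finite and continuous, and it suffices to prove midpoint concavity. After replacing $\sigma$ by $\sigma e^{tL}$ and rescaling $L$, this amounts to $F(1)+F(-1)\le2F(0)$.

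Arrange $2n^2$ copies of the system in $n$ blocks, each made of two halves of $n$ copies. Let $Y_i$ be the sum of $L$ over the first half of block $i$, minus its sum over the second half. Put $Y=\sum_iY_i$.

The group $\mathbb Z_2^n$ acts by exchanging the halves within each block. It fixes $\rho^{\otimes2n^2}$ and $\sigma^{\otimes2n^2}$, and it permutes the product basis formed from common eigenvectors of $\sigma$ and $L$. For uniform $g$, we have $y(gz)=\sum_i\pm y_i(z)$ with independent uniform signs, where $|y_i(z)|\le2n\|L\|_\infty$.

Lemma 3.4 thus applies with $s=2n^{3/2}\|L\|_\infty$. By additivity it reads

$$
n^2\big(F(1)+F(-1)\big)\le2n^2F(0)+4n^{3/2}\|L\|_\infty+n\log2.
$$

Divide by $n^2$ and let $n\to\infty$. ∎

**Lemma 3.6.** *If $\kappa=0$, then (1) holds with $C=1/\alpha$.*

*Proof.* Fix a state $\sigma_B$ with $\mathbb D(\rho_{AB}\|\tau_A\otimes\sigma_B)<\infty$. There is a channel from $B$ to the support of $\rho_B$ that acts as the identity on this support. By data processing, we may therefore assume $\rho_B>0$.

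Suppose first that $\sigma_B>0$ commutes with $\rho_B$. By Lemma 3.5,

$$
F(t)=\mathbb D(\rho_{AB}\|\tau_A\otimes\rho_B^{1-t}\sigma_B^t)
$$

is concave. Tracing out $A$ gives $F(t)\ge D_\alpha(\rho_B\|\rho_B^{1-t}\sigma_B^t)$.

If $\alpha<1$, this lower bound at $t=1/(1-\alpha)$ equals $\frac1{\alpha-1}\log\operatorname{tr}\sigma_B=0$. Hence

$$
F(1)\ge\alpha F(0)+(1-\alpha)F\Big(\frac1{1-\alpha}\Big)\ge\alpha F(0).
$$

If $\alpha=1$, the lower bound is $tD(\rho_B\|\sigma_B)\ge0$ for $t\ge0$. A concave function bounded below on $[0,\infty)$ is nondecreasing there, so $F(1)\ge F(0)$.

For general $\sigma_B$ we use the first pinching step of [1]. Let $\mathcal P$ be the spectral pinching of $\rho_B^{\otimes n}$, which has $v_n\le(n+1)^{d_B}$ blocks. The state

$$
\widehat\sigma=\tfrac12\mathcal P(\sigma_B^{\otimes n})+\tfrac12\rho_B^{\otimes n}
$$

has full rank and commutes with $\rho_B^{\otimes n}$. The pinching inequality gives $\sigma_B^{\otimes n}\le2v_n\widehat\sigma$. By the commuting case and Lemma 2.1(i),

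$$
\alpha n\,\mathbb D(\rho_{AB}\|\tau_A\otimes\rho_B)\le\mathbb D(\rho_{AB}^{\otimes n}\|\tau_A^{\otimes n}\otimes\widehat\sigma)\le n\,\mathbb D(\rho_{AB}\|\tau_A\otimes\sigma_B)+\log(2v_n).
$$

Divide by $n$ and let $n\to\infty$. ∎

**Lemma 3.7.** *If $\kappa=0$, then $\mathbb D(\rho\|\sigma)\le D_\alpha^\flat(\rho\|\sigma)$ for all states $\rho$ and full-rank states $\sigma$.*

*Proof.* Write $\rho=\sum_ir_i|i\rangle\langle i|$, and let $\Delta$ dephase in this basis. The function $F(t)=\mathbb D(\rho\|\sigma^t)$ is concave by Lemma 3.5. It dominates the smooth function $f(t)=D_\alpha(\rho\|\Delta(\sigma^t))$, with equality at $t=0$. For $t>0$,

$$
F(1)-F(0)\le\frac{F(0)-F(-t)}t\le\frac{f(0)-f(-t)}t.
$$

Letting $t\to0$ gives

$$
\mathbb D(\rho\|\sigma)\le f(0)+f'(0)=D_\alpha(\rho\|\mathbb 1)-\frac{\operatorname{tr}[\rho^\alpha\log\sigma]}{\operatorname{tr}\rho^\alpha}. \tag{11}
$$

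For $\alpha=1$ the right-hand side is $D(\rho\|\sigma)$, and we are done.

Let $\alpha<1$. The right-hand side of (11) still equals $D(\rho\|\sigma)$ when $\rho$ is proportional to a projector. For general $\rho$, let $\pi_n$ be maximally mixed on a most likely type class of $\rho^{\otimes n}$. There are polynomially many types, so $\pi_n\le\operatorname{poly}(n)\,\rho^{\otimes n}$. A type $q$ has probability at most $e^{-nD(q\|r)}$, so the chosen types converge to $r$. Consequently the single-copy marginals of $\pi_n$ converge to $\rho$, and its entropy per copy converges to that of $\rho$. Lemma 2.1(ii) and (11) give

$$
n\,\mathbb D(\rho\|\sigma)\le D(\pi_n\|\sigma^{\otimes n})+O(\log n)=nD(\rho\|\sigma)+o(n).
$$

Thus $\mathbb D\le D$ whenever the second argument has full rank.

Now take a state $\omega$ with $D(\omega\|\rho)<\infty$. The asymptotic equipartition property of the smooth max-relative entropy [14, Chapter 6] provides states $\omega_n$ with

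$$
\|\omega_n-\omega^{\otimes n}\|_1\to0,\qquad \omega_n\le e^{nD(\omega\|\rho)+o(n)}\rho^{\otimes n}.
$$

Fannes' inequality and $\|\log\sigma^{\otimes n}\|_\infty=O(n)$ imply $D(\omega_n\|\sigma^{\otimes n})=nD(\omega\|\sigma)+o(n)$. By Lemma 2.1(ii) and $\mathbb D\le D$,

$$
n\,\mathbb D(\rho\|\sigma)\le nD(\omega\|\sigma)+\frac{\alpha n}{1-\alpha}D(\omega\|\rho)+o(n).
$$

The claim follows from (4). ∎

Together these lemmas give the dichotomy.

**Theorem 3.8.** *Let $\mathbb D$ be an additive Rényi divergence of order $\alpha\in(0,1]$. The following are equivalent.*

*(a) The bound (1) holds with $C=1/\alpha$ for all states $\rho_{AB}$ and $\tau_A$.*

*(b) $\mathbb D(\rho\|\sigma)\le D^\flat_\alpha(\rho\|\sigma)$ for all states $\rho$ and full-rank states $\sigma$.*

*(c) $\mathbb D(\psi\|\sigma)\le-\langle\psi|\log\sigma|\psi\rangle$ for all pure states $\psi$ and full-rank states $\sigma$ of one qubit.*

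*If these conditions fail, then (7) holds along a sequence of pure two-qubit states with full-rank $\tau_A$. It also holds along a sequence of classical–quantum states with $\tau_A=\rho_A$ uniform.*

*For $\alpha=1$, the conditions hold if and only if $\mathbb D$ is the Umegaki relative entropy.*

*Proof.* By Lemmas 3.3 and 3.6, (a) is equivalent to $\kappa=0$, and the two sequences exist when $\kappa>0$. By Lemma 3.7, $\kappa=0$ implies (b). For $\alpha<1$, choosing $\omega=\psi$ in (4) shows that (b) implies (c). For $\alpha=1$ this implication is immediate.

If (c) holds, then $\Phi(\beta_{\ell,t})\le\ell te^{-t}\le\ell$ for all $\ell>0$ and $t\ge1$. Lemma 3.2 gives $\kappa\le1/\ell$ for every $\ell$, so $\kappa=0$.

Let $\alpha=1$. The Hiai–Petz theorem [15] states that $\frac1nD_1^{\mathrm M}(\rho^{\otimes n}\|\sigma^{\otimes n})\to D(\rho\|\sigma)$. Data processing and additivity then give $\mathbb D\ge D$. When $D(\rho\|\sigma)$ is finite, we may restrict to the support of $\sigma$, and (b) gives the reverse inequality. Conversely, $D$ satisfies (b). ∎

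**Remark 3.9 (Tightness).** For $\alpha<1$, the constant cannot be smaller than $1/\alpha$ even for classical states [1]. For a short example, take $\rho_{AB}=\frac12(|00\rangle\langle00|+|11\rangle\langle11|)$ and $\tau_A=|0\rangle\langle0|$. The marginal gives $\frac{\log2}{1-\alpha}$, while $\sigma_B=|0\rangle\langle0|$ gives $\frac{\alpha\log2}{1-\alpha}$. This completes the proof of (2).

**Remark 3.10 (Examples).** On pure states, the Petz, sandwiched and $\alpha$-$z$ divergences of order $\alpha<1$ have the form $-\frac1s\log\langle\psi|\sigma^s|\psi\rangle$ with $s>0$. They satisfy (c) by Jensen's inequality, so (a) holds wherever they obey data processing. This does not cover the sandwiched orders below $1/2$ treated in [1].

The geometric Rényi divergence, including the Belavkin–Staszewski relative entropy at order one, takes the value $\log\langle\psi|\sigma^{-1}|\psi\rangle$ [4]. Thus $\Phi=K_1$. Since $K_1(\beta_{2,t})\ge t$ while $\mathbb E\beta_{2,t}\to0$, it violates (c). So does every convex combination of additive Rényi divergences of order $\alpha$ that gives it positive weight.

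## 4 Measured Rényi bound

We now prove (3). The behaviour changes at order $1/2$, as it does for Uhlmann's theorem for measured divergences [16]. That theorem suggested the purification arguments behind this section.

For an operator $X$ on $AB$, write $\mathcal T(X)=\operatorname{tr}_A[(\tau_A\otimes\mathbb 1_B)X]$. Identity factors are omitted from here on.

### 4.1 Measured Rényi bound with order $\alpha\in(0,\frac12]$

**Lemma 4.1.** *Let $\alpha\in(0,\frac12)$, $a=\alpha/(1-\alpha)$, and $\omega>0$ on $AB$. Define*

$$
G=\mathcal T(\omega^{-a}),\qquad W=\alpha\omega+(1-\alpha)G.
$$

*Then $\mathcal T(W^{-a})\le\mathbb 1_B$.*

*Proof.* Since $0<a<1$, the measure $d\mu=\frac{\sin\pi a}\pi t^{-a}dt$ on $(0,\infty)$ satisfies, for $x>0$,

$$
\int\frac{d\mu}{x+t}=x^{-a},\qquad\int\frac{x\,d\mu}{(x+t)^2}=ax^{-a},\qquad\int\frac{t\,d\mu}{(x+t)^2}=(1-a)x^{-a}. \tag{12}
$$

Let $m$ be the largest eigenvalue of $\mathcal T(W^{-a})$, with unit eigenvector $v$. Let $|\tau\rangle$ purify $\tau_A$, and set

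$$
\Omega=|\tau\rangle\otimes v,\qquad \psi_t=(W+t)^{-1}\Omega,\qquad f_t=\langle\Omega|\psi_t\rangle>0.
$$

Since $\langle\Omega|W^{-a}|\Omega\rangle=m$, the identities (12) give

$$
\int f_t\,d\mu=m,\qquad\int\langle\psi_t|W|\psi_t\rangle\,d\mu=am,\qquad\int t\|\psi_t\|^2d\mu=(1-a)m. \tag{13}
$$

Put $g=1/\langle v|G^{-1}|v\rangle$ and $\chi=|\tau\rangle\otimes gG^{-1}v$. Then

$$
\langle\chi|\omega^{-a}|\chi\rangle=g,\qquad\int\langle\chi|\psi_t\rangle\,d\mu=g\,\langle v|G^{-1}\mathcal T(W^{-a})|v\rangle=m.
$$

Let $J=\int\langle\psi_t|\omega|\psi_t\rangle\,d\mu$. Integrating the inequality

$$
\langle\chi|(\omega+t)^{-1}|\chi\rangle\ge2\operatorname{Re}\langle\chi|\psi_t\rangle-\langle\psi_t|(\omega+t)|\psi_t\rangle
$$

gives $g\ge2m-J-(1-a)m$, that is, $J\ge(1+a)m-g$.

Next, $G\ge g|v\rangle\langle v|$, so $W\ge\alpha\omega+(1-\alpha)g|\Omega\rangle\langle\Omega|$. Using (13) and $\alpha(1+a)=a$,

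$$
am\ge\alpha J+(1-\alpha)g\int f_t^2\,d\mu\ge am-\alpha g+(1-\alpha)g\int f_t^2\,d\mu.
$$

Hence $\int f_t^2d\mu\le a$. Finally, $f_t\le\|\psi_t\|$, and the Cauchy–Schwarz inequality gives

$$
m^2\le\int\frac{d\mu}{1+t}\int(1+t)f_t^2\,d\mu\le a+(1-a)m.
$$

This is $(m-1)(m+a)\le0$, so $m\le1$. ∎

**Theorem 4.2.** *For $\alpha\in(0,\frac12]$, we have $C(D^{\mathrm M}_\alpha)=1/\alpha$.*

*Proof.* The case $\alpha=1/2$ is contained in [1], and the lower bound is the classical example in Remark 3.9. Let $\alpha<1/2$. For every state $\sigma_B$ and every $\omega>0$, the product form in (5) and Lemma 4.1 give

$$
Q^{\mathrm M}_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B)^{1/\alpha}\le\operatorname{tr}[\rho_{AB}W]=\alpha\operatorname{tr}[\rho_{AB}\,\omega]+(1-\alpha)\operatorname{tr}[(\tau_A\otimes\rho_B)\,\omega^{-a}].
$$

By (5), the infimum of the right-hand side over $\omega$ is $Q^{\mathrm M}_\alpha(\rho_{AB}\|\tau_A\otimes\rho_B)$. Take logarithms and divide by $\alpha-1<0$. ∎

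### 4.2 Measured Rényi bound with order $\alpha\in(\frac12,1]$

For $r,q\ge0$, define

$$
f_\alpha(r,q)=\frac{\alpha r+(1-\alpha)q-r^\alpha q^{1-\alpha}}{1-\alpha}\quad(\alpha<1),\qquad f_1(r,q)=r\log\frac rq-r+q.
$$

The following scalar inequality controls all measurements in our example at once.

**Lemma 4.3.** *Let $\alpha\in(\frac12,1]$ and $c=(2\alpha-1)/3$. For all $x,y\in\mathbb C$,*

$$
f_\alpha\big(|x+y|^2,\ |x|^2+c|y|^2\big)\le2\alpha|y|^2.
$$

*Proof.* Put $b=(1-\alpha)/\alpha\in[0,1)$. Let $U$ have the Beta density proportional to $u^b(1-u)^{-b}$ on $(0,1)$. Its first two moments are $\frac1{2\alpha}$ and $\frac{1+\alpha}{6\alpha^2}$, so $1-2\alpha U$ has mean $0$ and variance $c$.

For $z>-1$, Euler's integral for the hypergeometric function gives

$$
\mathbb E\,\frac z{1+Uz}=z\;{}_2F_1(1,1+b;2;-z)=\frac{1-(1+z)^{-b}}b,
$$

read as $\log(1+z)$ when $b=0$. It follows that

$$
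f_\alpha(r,q)=\sup_{z>-1}\Big\{r\,\mathbb E\frac z{1+Uz}-qz\Big\}, \tag{14}
$$

with maximizer $1+z=(r/q)^\alpha$ when $r,q>0$.

For $w,\eta\in\mathbb C$ and $u\in(0,1)$,

$$
\frac{z|w|^2}{1+uz}-z|\eta|^2=\frac{|w-\eta|^2}u-\frac{|w-(1+uz)\eta|^2}{u(1+uz)}\le\frac{|w-\eta|^2}u.
$$

Take $u=U$, $w=x+y$ and $\eta=x+(1-2\alpha U)y$, and average. We have $\mathbb E|\eta|^2=|x|^2+c|y|^2$, and the right-hand side averages to $4\alpha^2|y|^2\,\mathbb EU=2\alpha|y|^2$. Now use (14). ∎

**Theorem 4.4.** *For $\alpha\in(\frac12,1]$,*

$$
C(D^{\mathrm M}_\alpha)\ \ge\ \frac1{2\alpha}\sup_{\gamma>0}f_\alpha\big(\gamma^2,\,1+(1+\gamma)^2\big)\ >\ \frac1\alpha. \tag{15}
$$

*This lower bound already holds when $A$ is a uniform classical bit, $\tau_A=\rho_A$, and $B$ is a qubit. Moreover, $C(D^{\mathrm M}_\alpha)\le2\alpha/(1-\alpha)$ for $\alpha\in(\frac12,1)$, and $1.19<C(D^{\mathrm M}_1)\le71$.*

*Proof.* Let $\theta>0$ be small and $p=\sin^2\theta$. Given a uniform bit, prepare

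$$
\psi_\pm=\cos\theta\,|0\rangle\pm\sin\theta\,|1\rangle.
$$

The marginal is $\rho_B=\operatorname{diag}(1-p,p)$. For diagonal $\sigma_B$, a controlled phase flip decouples the bit, so

$$
D^{\mathrm M}_\alpha(\rho_{AB}\|\rho_A\otimes\sigma_B)=D^{\mathrm M}_\alpha(\psi_+\|\sigma_B).
$$

We first bound the optimum. Take $\sigma_B=\operatorname{diag}(1-p,cp)/T$, where $T=1-(1-c)p$. It suffices to consider measurements with rank-one elements $|m_k\rangle\langle m_k|$. Put $x_k=\cos\theta\,\langle m_k|0\rangle$ and $y_k=\sin\theta\,\langle m_k|1\rangle$. The outcome distributions are $r_k=|x_k+y_k|^2$ and $q_k/T$, where $q_k=|x_k|^2+c|y_k|^2$. Since $\sum_k|y_k|^2=p$, Lemma 4.3 gives

$$
\sum_kf_\alpha(r_k,q_k)\le2\alpha p.
$$

For $\alpha<1$, this implies

$$
\sum_kr_k^\alpha q_k^{1-\alpha}\ge\alpha+(1-\alpha)T-2\alpha(1-\alpha)p\ge T^{1-\alpha}-2\alpha(1-\alpha)p.
$$

For $\alpha=1$, it implies $D(r\|q/T)\le2p+1-T+\log T\le2p$. Both bounds are independent of the measurement, so

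$$
D^{\mathrm M}_\alpha(\psi_+\|\sigma_B)\le2\alpha p+O(p^2). \tag{16}
$$

For the marginal, fix $\gamma>0$ and measure in the standard basis rotated by $(1+\gamma)\theta$. The second outcome has probability $\gamma^2p+O(p^2)$ under $\psi_+$, and probability $(1+(1+\gamma)^2)p+O(p^2)$ under $\rho_B$. Therefore

$$
D^{\mathrm M}_\alpha(\psi_+\|\rho_B)\ge p\,f_\alpha\big(\gamma^2,1+(1+\gamma)^2\big)+O(p^2). \tag{17}
$$

Letting $p\to0$ in (16) and (17) proves the first inequality in (15).

Since $\alpha>1/2$, we have $\gamma^{2\alpha}=o(\gamma)$ as $\gamma\to0$. Likewise $\gamma^2\log\gamma=o(\gamma)$. Hence

$$
f_\alpha\big(\gamma^2,1+(1+\gamma)^2\big)=2+2\gamma+o(\gamma),
$$

which proves the strict inequality. For $\alpha=\gamma=1$, the lower bound is $2-\frac12\log5>1.19$.

For $\alpha\in(\frac12,1)$, monotonicity of classical Rényi divergences in the order gives

$$
D_{1/2}(r\|q)\le D_\alpha(r\|q)=\frac\alpha{1-\alpha}D_{1-\alpha}(q\|r)\le\frac\alpha{1-\alpha}D_{1/2}(r\|q).
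$$

The same comparison holds for the measured divergences. With $C(D^{\mathrm M}_{1/2})=2$, it gives the upper bound $2\alpha/(1-\alpha)$. The upper bound at order one is proved in Appendix A. ∎

**Remark 4.5 (Tightness).** The upper bounds in Theorem 4.4 only serve to establish finiteness. We do not know whether the first inequality in (15) is an equality.

## 5 AI statement

This note was written by an AI system. Its proofs have not been independently verified.

## A The measured relative entropy

We prove $C(D^{\mathrm M}_1)\le71$. Fix $\sigma_B$ with $S=D^{\mathrm M}_1(\rho_{AB}\|\tau_A\otimes\sigma_B)<\infty$. Fix a measurement, with outcome distributions $p$ under $\rho_{AB}$ and $q$ under $\tau_A\otimes\rho_B$. We must show $D(p\|q)\le71S$.

Write $h^2(p,q)=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$. Since $h^2\le D_{1/2}\le D$ and $C(D^{\mathrm M}_{1/2})=2$, we have $h^2(p,q)\le2S$. It remains to control large likelihood ratios.

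For $j\ge1$, let $T_j$ be the sum of the measurement operators with $p_k>32\cdot4^jq_k$, and put $w_j=\operatorname{tr}[\rho_{AB}T_j]$. Choose an eigenbasis of $\mathcal T(T_j)$, and let $r$ and $s$ be the diagonals of $\rho_B$ and $\sigma_B$ in this basis. Let $P_j$ project onto the basis vectors with $s_i\le2^{j+1}r_i$, and put $E_j=P_jT_jP_j$. Then $0\le E_j\le\mathbb 1$, and

$$
2^j\operatorname{tr}[(\tau_A\otimes\sigma_B)E_j]\le2\cdot4^j\operatorname{tr}[(\tau_A\otimes\rho_B)T_j]\le\frac{w_j}{16}. \tag{18}
$$

On the remaining basis vectors, $(\sqrt{s_i}-\sqrt{r_i})^2\ge2^{j-1}r_i$. Also $h^2(r,s)\le S$, because $r$ and $s$ arise by measuring $B$. Hence $\operatorname{tr}[\rho_B(\mathbb 1-P_j)]\le2^{1-j}S$. The operator inequality $T_j\le2P_jT_jP_j+2(\mathbb 1-P_j)$ now gives

$$
\operatorname{tr}[\rho_{AB}E_j]\ge\frac{w_j}2-2^{1-j}S. \tag{19}
$$

Let $Z=\sum_{j=1}^N2^jE_j$. The function $x\mapsto x/(1+ux)$ is operator monotone on $[0,\infty)$. For $j\le N$ and $2^{-j}\le u\le2^{1-j}$, it follows that

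$$
Z(1+uZ)^{-1}\ge2^jE_j(1+u2^jE_j)^{-1}\ge\frac{2^j}3E_j.
$$

Integrating over $u\in(0,1)$ gives $\log(1+Z)\ge\frac13\sum_{j\le N}E_j$. Use $\omega=1+Z$ in (6). By (18) and (19),

$$
S\ge\Big(\frac16-\frac1{16}\Big)\sum_{j\le N}w_j-\frac23S.
$$

Thus $\sum_{j\ge1}w_j\le16S$. In particular, $p_k=0$ whenever $q_k=0$.

Finally, for all $x\ge0$,

$$
x\log x-x+1\le24(\sqrt x-1)^2+x\max\{0,\log(x/128)\}. \tag{20}
$$

For $x\le128$, the inequality $\log\sqrt x\le\sqrt x-1$ bounds the left-hand side by $(2\sqrt x+1)(\sqrt x-1)^2$. For $x>128$, use $x\log128-x+1\le4x\le24(\sqrt x-1)^2$.

The maximum in (20) is at most $\log4$ times the number of $j\ge1$ with $x>32\cdot4^j$. Put $x=p_k/q_k$, multiply by $q_k$, and sum over $k$. This gives

$$
D(p\|q)\le24\,h^2(p,q)+\log4\sum_{j\ge1}w_j\le(48+16\log4)\,S\le71S.\qquad∎
$$
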